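# Exact support recovery in sparse factor models with a linear number of factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an orthogonal factor model with $p$ variables, $m\sim\alpha p$ factors, $0<\alpha<1$, and a diagonal idiosyncratic covariance. The loadings are independent, of order $p^{-1/2}$, and non-zero with a fixed probability $q$. Only sparsity fixes the rotation. For $q<1-\alpha/2$, we prove a dimension-free strong identifiability inequality. With high probability, among well-conditioned matrices whose columns are nearly as sparse as the true ones, the Frobenius error in the loadings, up to column order and signs, is at most a constant times the error in the covariance. The bound on $q$ is sharp for this inequality. We then consider i.i.d. Gaussian observations, with the magnitudes of the non-zero loadings and the idiosyncratic variances drawn from known log-concave laws on compact intervals that exclude zero. A draw from the posterior recovers the entire support from $n\ge Cp\log p$ observations, with entrywise error $O(\sqrt{\log p/n})$. This order of sample size is necessary. No polynomial-time algorithm is claimed.

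## 1 Introduction

A factor model describes the covariance of $p$ variables as $\Sigma^*=\Lambda^*\Lambda^{*\top}+\Psi^*$, where the loading matrix $\Lambda^*$ has $m$ columns and $\Psi^*$ is diagonal. The zeros of $\Lambda^*$ tell which variables respond to which factors. Rotating $\Lambda^*$ leaves $\Sigma^*$ unchanged and generally destroys these zeros. The classical remedy is a triangular or orthogonality restriction (Anderson and Rubin, 1956; Bai and Li, 2012), which a sparse matrix need not satisfy.

Poignard and Terada (2023) set out to estimate loading matrices with arbitrary sparsity patterns. Their sparsistency theorem for SCAD and MCP estimators takes $m$ fixed, assumes a triangular block after a row permutation, and requires $n\gg p^3s\log p$, where $s$ is the number of non-zero loadings. They pass from covariance error to loading error through the strong identifiability of Kano (1983), a property formulated in fixed dimension. Uematsu and Yamagata (2023) assume that $\Lambda^{*\top}\Lambda^*$ is diagonal. Rotation methods dispense with such restrictions. Rohe and Zeng (2023) analyze varimax, Bing et al. (2023) let $m$ grow more slowly than $p$, and Cui et al. (2026) obtain oracle inference from a folded concave criterion. Ng et al. (2023) and Sturma et al. (2025) give conditions for generic identification, without error bounds.

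Less is known when $m$ is proportional to $p$, so that the rotation has order $p^2$ degrees of freedom. The closest result is that of Abrahamsen and Rigollet (2018). They recover a Bernoulli–Gaussian loading matrix in polynomial time, even when $m>p$, provided its density is at most of order $m^{-1/2}$. Near that density they use about $m^2$ observations. At constant density, replica calculations predict that a parameter count governs identification in dictionary learning (Kabashima et al., 2016). Barbier et al. (2024) give numerical and mean-field evidence for a phase in which $\Lambda^*$ can be estimated from a noisy $\Lambda^*\Lambda^{*\top}$. On the Bayesian side, spike-and-slab loadings go back to West (2003), and Pati et al. (2014) derive contraction rates for the covariance.

This paper determines the order of the sample size needed to recover the whole support, for random loadings of constant density $q<1-\alpha/2$ and $m/p\to\alpha\in(0,1)$. There are three contributions.

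1. We prove a global strong identifiability inequality over well-conditioned, column-sparse matrices, with a constant that does not depend on the dimension. It holds for $q<1-\alpha/2$ and fails for $q>1-\alpha/2$.
2. For Gaussian data and a correctly specified spike-and-slab prior with log-concave magnitudes bounded away from zero, we prove exact support recovery from $n\ge Cp\log p$ observations. We also bound the entrywise and spectral errors.
3. We show that the order $p\log p$, and the Frobenius and spectral rates, cannot be improved.

Poignard and Terada allow deterministic loadings and dependent observations, so neither setting contains the other.

Section 2 describes the model, Section 3 states the results, and Section 4 concludes. Preliminary results and proofs are in the Appendices.

***Notations.*** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_s$, $\|\cdot\|_{\max}$ for the Frobenius, spectral and entrywise maximum norms. For a matrix $Y$, $\sigma_k(Y)$ is its $k$-th largest singular value, $Y^+$ its pseudo-inverse, $\operatorname{off}(Y)$ its off-diagonal part, and $\tau_r(Y)$ its Frobenius distance to the matrices of rank at most $r$. For a set $A$ of rows, $Y_A$ is the corresponding submatrix, and $Y_{-i}$ omits row $i$. For a set $T$ of entries, $Y_T$ sets the other entries to zero. The projection onto the coordinates in $J$ is $I_J$, and $\Pi^\perp=I-\Pi$ for a projection $\Pi$. We set
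$$d(M,\Lambda)=\min_P\|M-\Lambda P\|_F,$$
the minimum being over signed permutation matrices. Limits are taken as $p\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $p$ or $n$ and may change from line to line.

## 2 The framework

We observe
$$X_t=\Lambda^*F_t+\epsilon_t\in\mathbb R^p,\qquad t=1,\dots,n.$$
The factors and errors are centered and mutually uncorrelated, with covariances $I_m$ and $\Psi^*$, where $\Psi^*$ is diagonal. The number $m$ is known. We write $\theta=(\Lambda,\Psi)$, $\Sigma(\theta)=\Lambda\Lambda^\top+\Psi$ and $\widehat S=n^{-1}\sum_tX_tX_t^\top$.

**Assumption 1.** We have $m/p\to\alpha\in(0,1)$ and $\Lambda^*_{iu}=b_{iu}z_{iu}/\sqrt p$, where all the $b_{iu},z_{iu}$ are independent. The $b_{iu}$ are Bernoulli with fixed parameter $q\in(0,1)$. The $z_{iu}$ have a fixed law that is centered and sub-Gaussian and has a bounded density.

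At this scale, the common component of each variable has variance of order one. All the eigenvalues of $\Lambda^*\Lambda^{*\top}$ stay bounded, so no factor is pervasive.

The positive semi-definite matrices of rank $m$ form a manifold of dimension
$$s_{\max}=pm-m(m-1)/2\sim(1-\alpha/2)\,pm.$$
The next assumption says that $\Lambda^*$ has fewer non-zero entries than this.

**Assumption 2.** $q<1-\alpha/2$.

For $K\ge1$ and $\kappa>0$, let $\Theta(K,\kappa)$ be the set of $M\in\mathbb R^{p\times m}$ with at most $(q+\kappa)p$ non-zero entries in each column and such that
$$\|M\|_s\le K,\qquad\min_i\sigma_m(M_{-i})\ge1/K .$$
The two displayed conditions are invariant under rotation. If $K$ is large enough, then $\Lambda^*\in\Theta(K,\kappa)$ w.h.p. for every $\kappa>0$, by Lemma A.1.

Support recovery is studied under one more assumption.

**Assumption 3.**

(i) The law of $z_{iu}$ is symmetric, and $|z_{iu}|$ has a log-concave density with support $[\underline z,\overline z]\subset(0,\infty)$.

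(ii) The diagonal entries of $\Psi^*$ are i.i.d. and independent of $\Lambda^*$. They have a fixed log-concave density on a compact subinterval of $(0,\infty)$.

(iii) Given $\theta^*$, the $X_t$ are i.i.d. $\mathcal N(0,\Sigma^*)$.

The uniform laws used in the simulations of Poignard and Terada satisfy (i) and (ii). Their arbitrary sparse design has density $0.15$, which meets Assumption 2 for every $\alpha<1$.

## 3 Asymptotic properties

The first result is the strong identifiability inequality.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold. For every $K\ge1$ there are $\kappa,C>0$ such that, w.h.p., for all $M\in\Theta(K,\kappa)$ and all diagonal $\Psi$ and $\Psi^*$,*
$$d(M,\Lambda^*)+\|\Psi-\Psi^*\|_F\le C\,\|MM^\top+\Psi-\Lambda^*\Lambda^{*\top}-\Psi^*\|_F. \tag{3.1}$$

The competitor $M$ may have a different support from $\Lambda^*$ and need not be close to it. There is no additive remainder, so (3.1) detects an error in a single entry as well as a rotation of all the columns.

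The inequality fails if $q>1-\alpha/2$ and $K$ is large. The map $\Delta\mapsto\Delta\Lambda^{*\top}+\Lambda^*\Delta^\top$ has rank at most $s_{\max}$, so w.h.p. it annihilates some $\Delta\neq0$ supported on the support of $\Lambda^*$. For $M=\Lambda^*+t\Delta$, $\Psi=\Psi^*$ and $t\to0$, the two sides of (3.1) have orders $t$ and $t^2$.

**Corollary 3.2.** *Under Assumptions 1 and 2, take $K$ large and $\kappa$ as in Theorem 3.1. Let $(\widetilde\Lambda,\widetilde\Psi)$ minimize $\|\widehat S-MM^\top-\Psi\|_F$ over $M\in\Theta(K,\kappa)$ and diagonal $\Psi$. Then, w.h.p.,*
$$d(\widetilde\Lambda,\Lambda^*)+\|\widetilde\Psi-\Psi^*\|_F\le2C\,\|\widehat S-\Sigma^*\|_F .$$

Indeed, the truth is feasible, so the fitted covariance is within $2\|\widehat S-\Sigma^*\|_F$ of $\Sigma^*$. Neither normality nor independence of the observations is used. Under Assumption 3 the right-hand side is $O_p(p/\sqrt n)$.

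A non-zero loading has size $p^{-1/2}$. Thresholding on the basis of this Frobenius bound would therefore guarantee exact recovery only when $n\gg p^3$. Our main result reduces this to $p\log p$.

**Theorem 3.3.** *Suppose Assumptions 1–3 hold. Let $(\widehat\Lambda,\widehat\Psi)$ be a draw from the posterior distribution, the prior being the law of $\theta^*$. There is $C$ such that, if $n\ge Cp\log p$, then w.h.p. some signed permutation $P$ satisfies*
$$\operatorname{sgn}(\widehat\Lambda P)=\operatorname{sgn}(\Lambda^*)$$
*entrywise, together with*
$$\|\widehat\Lambda P-\Lambda^*\|_{\max}+\|\widehat\Psi-\Psi^*\|_{\max}\le C\sqrt{\frac{\log p}{n}},\qquad\|\widehat\Lambda P-\Lambda^*\|_s\le C\sqrt{\frac pn}.$$

The probability is over $\theta^*$, the data and the posterior draw. The lower bounds hold in the same model, for every $q\in(0,1)$.

**Theorem 3.4.** *Under Assumptions 1 and 3, there is $c>0$ with the following properties.*

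*(i) If $n\le cp\log p$, no estimator recovers the support of $\Lambda^*$, up to column order, with probability greater than $1/2+o(1)$.*

*(ii) If $n\ge p$, every estimator satisfies $d(\widetilde\Lambda,\Lambda^*)^2\ge c\,p\,(p/n)^\beta$ w.h.p. with $\beta=1$. If $q>1-\alpha/2$, this also holds for every fixed $\beta>(1-\alpha/2)/q$.*

Thus $p\log p$ is the order of the sample complexity of exact recovery. The Frobenius rate of Corollary 3.2 and the spectral rate of Theorem 3.3 are optimal. Both become unattainable when $q>1-\alpha/2$ and $n/p\to\infty$.

The proof of Theorem 3.1 starts from a small-ball bound showing that $\Lambda^*\Lambda^{*\top}$ retains all the degrees of freedom of $\Lambda^*$. This view of a parameter count follows Wu and Verdú (2012), and the volume estimate is of the kind developed by Yomdin and Comte (2004). Comparing the bound with the entropy of the competitors shows that any violation of (3.1) must be nearly of low rank. Such a violation is then confined to a small set of columns, where it can be excluded directly.

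For Theorem 3.3, inequality (3.1) implies that the negative log-likelihood lies above its tangent paraboloids at typical parameter values. The supremum of these paraboloids is strongly convex. Gaussian isoperimetry shows that replacing the negative log-likelihood by this supremum adds little mass. We can then compare the posterior weights of two supports at a cost proportional to the number of entries where they differ. No entrywise expansion of an estimator is needed.

## 4 Discussion and conclusion

For random loadings below the parameter count, sparsity removes the rotational indeterminacy with a dimension-free constant. Under Assumption 3, the whole pattern is learned from a nearly linear number of observations.

Several questions are left open. Theorem 3.3 uses the true prior, and we do not know whether the SCAD or MCP minimizer reaches the same sample size. We give no efficient way to sample the posterior. The bound on $q$ is shown to be sharp for Theorem 3.1 and for the rates, but not for support recovery alone. Finally, the proofs use $\alpha<1$ and a diagonal $\Psi^*$.

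## References

Abrahamsen, N. and Rigollet, P. (2018). Sparse Gaussian ICA. arXiv:1804.00408.

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp.* 5, 111–150.

Bai, J. and Li, K. (2012). Statistical analysis of factor models of high dimension. *Ann. Statist.* 40, 436–465.

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 259–281.

Barbier, J., Camilli, F., Ko, J. and Okajima, K. (2024). On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. arXiv:2411.01974.

Bing, X., He, X., Jin, D. and Zhang, Y. (2023). Optimal vintage factor analysis with deflation varimax. arXiv:2310.10545.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 547–563.

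Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57, 2342–2359.

Cui, C., Chen, Y., Ouyang, J. and Xu, G. (2026). Beyond vintage rotation: bias-free sparse representation learning with oracle inference. arXiv:2602.22590.

Kabashima, Y., Krzakala, F., Mézard, M., Sakata, A. and Zdeborová, L. (2016). Phase transitions and sample complexity in Bayes-optimal matrix factorization. *IEEE Trans. Inform. Theory* 62, 4228–4265.

Kano, Y. (1983). Consistency of estimators in factor analysis. *J. Japan Statist. Soc.* 13, 137–144.

Ng, I., Zheng, Y., Dong, X. and Zhang, K. (2023). On the identifiability of sparse ICA without assuming non-Gaussianity. *NeurIPS* 36.

Pati, D., Bhattacharya, A., Pillai, N. S. and Dunson, D. (2014). Posterior contraction in sparse Bayesian factor models for massive covariance matrices. *Ann. Statist.* 42, 1102–1130.

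Poignard, B. and Terada, Y. (2023). Sparse factor models of high dimension. arXiv:2307.05952.

Rohe, K. and Zeng, M. (2023). Vintage factor analysis with Varimax performs statistical inference. *J. R. Stat. Soc. B* 85, 1037–1060.

Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62, 1707–1739.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* 2015, 9594–9617.

Sturma, N., Kranzlmüller, M., Portakal, I. and Drton, M. (2025). Matching criterion for identifiability in sparse factor analysis. arXiv:2502.02986.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML* 33.

Uematsu, Y. and Yamagata, T. (2023). Estimation of sparsity-induced weak factor models. *J. Bus. Econom. Statist.* 41, 213–227.

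West, M. (2003). Bayesian factor regression models in the "large p, small n" paradigm. *Bayesian Statistics* 7.

Wu, Y. and Verdú, S. (2012). Optimal phase transitions in compressed sensing. *IEEE Trans. Inform. Theory* 58, 6241–6263.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.

## Appendix A Preliminary results

In this appendix and in Section B.1 we write $\Lambda$ for $\Lambda^*$, with columns $\lambda_u$ and rows $\lambda^i$. Its support is $S$, and $s=|S|$. For a set $T$ of entries, $T_u$ and $T^i$ denote its sections in column $u$ and row $i$. Let $\Pi_i$ be the projection onto $\operatorname{span}\{\lambda_u:u\in S^i\}$, and let
$$\mathcal L\Delta=\Delta\Lambda^\top+\Lambda\Delta^\top .$$

We use four known facts.

- **(F1)** An $N\times k$ matrix with i.i.d. non-degenerate centered sub-Gaussian entries and $k\le(1-c)N$ has smallest singular value at least $c'\sqrt N$, except with probability $e^{-c'N}$ (Rudelson and Vershynin, 2009).
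- **(F2)** If a vector has independent coordinates with densities bounded by $B$, its projection on any $r$-dimensional subspace has density at most $(CB)^r$ (Rudelson and Vershynin, 2015).
- **(F3)** The $p\times k$ matrices of rank at most $r$ and Frobenius norm at most one have a $\delta$-net of size $(C/\delta)^{C(p+k)r}$ (Candès and Plan, 2011, Lemma 3.1).
- **(F4)** A Euclidean ball of radius $R$ has volume at most $e^{\pi R^2}$ in every dimension, because $\int e^{-\pi\|x\|^2}dx=1$.

Lemma A.1 uses Assumption 1. Lemmas A.2–A.6 are stated under Assumptions 1 and 2.

**Lemma A.1.** *There are $c_0,c,C>0$ such that the following statements hold w.h.p.*

*(i) $\|\Lambda\|_s\le C$, and $\sigma_m(\Lambda_A)\ge c$ for every $A$ omitting at most $c_0p$ rows.*

*(ii) Uniformly in $u\ne v$, $|S_u|=(q+o(1))p$ and $|S_u\cap S_v|=(q^2+o(1))p$.*

*(iii) Let $B_0$ be the last $\lfloor c_0p\rfloor$ rows and $A_0$ the others. Then $\|\Lambda_{A_0}E\Lambda_{B_0}^\top\|_F\ge c\|E\|_F$ for every diagonal $E$.*

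*(iv) $\min|z_{iu}|\ge p^{-3}$. For each fixed $t>0$, at most $Ctp^2$ of the $|z_{iu}|$ are below $t$.*

*Proof.* Part (i) follows from the usual sub-Gaussian norm bound, (F1) and a union bound over $A$. Part (ii) is Hoeffding's inequality. By Bernstein's inequality every column of $\Lambda_{B_0}$ has norm at least $c$, which with (i) gives (iii). Part (iv) follows from the bounded density. ∎

**Lemma A.2.** *There is $C$ such that, for each fixed $\delta\in(0,1)$, some event $\mathcal G$ holding w.h.p. satisfies, for every deterministic $Y$,*
$$\mathbb P\big(\mathcal G,\ \|\Lambda\Lambda^\top-Y\|_F\le\delta\sqrt p\ \big|\ S\big)\le e^{Cp^2}\delta^s .$$

*Proof.* Let $Q=\mathcal L^*\mathcal L$, indexed by the entries of a $p\times m$ matrix, and let $H$ be its principal submatrix on $S$. We first show that w.h.p.
$$\det(H+\delta^2I)\ge e^{-Cp^2}, \tag{A.1}$$
with $C$ independent of $\delta$. For an entry $a$, put $I_{(a)}=I_{S\setminus\{a\}}$ and
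$$\xi_a=\min_{\operatorname{supp}x\subset S\setminus\{a\}}\big\{\|\mathcal L(e_a-x)\|_F^2+\delta^2\|x\|^2\big\}=Q_{aa}-\big[QI_{(a)}(I_{(a)}QI_{(a)}+\delta^2I)^{-1}I_{(a)}Q\big]_{aa}.$$

*Concentration of $\xi_a$.* Fix $r\ge1$ and let $f_r=[(QI_{(a)})^{r-1}Q]_{aa}$. We have
$$Q_{(i,u),(k,v)}=2\cdot\mathbf 1_{\{i=k\}}\sum_l\Lambda_{lu}\Lambda_{lv}+2\Lambda_{iv}\Lambda_{ku}.$$
View entries as edges of the complete bipartite graph on rows and columns. Place a marker at each endpoint of $a$. The first summand moves the column marker two steps, and the second moves each marker one step. Now identify the two endpoints of $a$ to a single root. Each term in the expansion of $f_r$ is then $(2/p)^r$ times a product of the $b_ez_e$ along two closed walks from the root, of total length $2r$. It is further multiplied by some indicators $b_e$, $e\ne a$, whose endpoints lie on these walks.

A term has mean zero unless every traversed edge is traversed at least twice. Contributing terms thus have at most $r$ non-root vertices. There are finitely many shapes, and a shape with $h$ non-root vertices has $(\text{const}+o(1))p^h$ labelings. Hence $\mathbb Ef_r$ converges.

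In $\mathbb Ef_r^2$, only terms with $2r$ non-root vertices survive in the limit. Their traversed edges form a tree, each edge being used exactly twice. A closed walk on a tree uses each edge an even number of times. The two copies of $f_r$ therefore use edge-disjoint subtrees, which meet only at the root. They involve disjoint sets of entries, so the expectation factorizes, and $\mathbb Ef_r^2=(\mathbb Ef_r)^2+o(1)$.

Since $\|Q\|_s\le C$ w.h.p., we may approximate $x\mapsto(x+\delta^2)^{-1}$ uniformly by polynomials. It follows that $\xi_a$ converges in probability to a constant $\xi$. The $\xi_a$ are identically distributed and bounded by $\|Q\|_s$, so
$$\sum_a|\xi_a-\xi|=o_p(p^2).$$

*Lower bound on $\xi$.* On symmetric matrices, $\mathcal L\mathcal L^*Y=2(Y\Lambda\Lambda^\top+\Lambda\Lambda^\top Y)$. By Lemma A.1(i), $\mathcal L$ thus has $s_{\max}$ singular values bounded below. Each $\xi_a$ is at least the squared distance from $\mathcal Le_a$ to the space $\mathcal L\mathbb R^S$, whose dimension is at most $s$. By Assumption 2,
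$$\sum_a\xi_a\ge\tau_s(\mathcal L)^2\ge c(s_{\max}-s)\ge cp^2 .$$
So $\xi\ge c$, independently of $\delta$. For $a\in S$, the Schur complement formula gives $[(H+\delta^2I)^{-1}]_{aa}=(\delta^2+\xi_a)^{-1}$. Hadamard's inequality, applied to the inverse, yields
$$\log\det(H+\delta^2I)\ge\sum_{a\in S}\log(\delta^2+\xi_a)\ge s\log\xi-\delta^{-2}\sum_a|\xi_a-\xi| .$$
This proves (A.1).

*The volume estimate.* Let $\mathcal G$ be the event that (A.1) holds and $\|\Lambda\|_s\le C$. Given $S$, put $x=(z_a)_{a\in S}$ and $F(x)=\sqrt p\,(\Lambda\Lambda^\top,\delta\Lambda)$. Then $DF^\top DF=H+\delta^2I$. Let $\mathcal E$ be the set of $x$ in the event of the statement. Its image under $F$ lies in a ball of radius $C\delta p$.

By (A.1) and the Cauchy–Binet formula,
$$\operatorname{vol}(\mathcal E)\le e^{Cp^2}\sum_J\int_{\mathcal E}|\det DF_J|,$$
where $J$ ranges over the at most $2^{2p^2}$ sets of $s$ coordinates of $F$. Each $F_J$ has degree at most two. By Bézout's theorem, a point has at most $2^s$ non-singular preimages under it. The area formula and (F4) bound each integral by $2^s\delta^se^{Cp^2}$. The density of $x$ is at most $C^s$, and the result follows. ∎

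Fix $K$. For small $\delta>0$ put $\eta=1/\log(1/\delta)$. We call $(M,T)$ a *$\delta$-fit* if $\|M\|_s\le K$, $|T|\le s+\eta p^2$, and
$$\|(M-Y_1)_{T^c}\|_F\le\delta\sqrt p,\qquad\|\operatorname{off}(MM^\top-\Lambda\Lambda^\top-Y_2)\|_F\le\delta\sqrt p, \tag{A.2}$$
for some $Y_1,Y_2$, each of rank at most $\eta p$ and Frobenius norm at most $\sqrt p$.

**Lemma A.3.** *For every $\varepsilon>0$ there is $L$ such that, for each sufficiently small fixed $\delta$, w.h.p. every $\delta$-fit satisfies*
$$|T|\ge s-\varepsilon p^2,\qquad\tau_{\varepsilon p^2}\Big(\bigoplus_{i=1}^p\Pi_i^\perp MI_{T^i}\Big)\le L\delta p .$$

*Proof.* Split the rows into $N\ge3/\varepsilon$ blocks of nearly equal size. Take $N$ so large that Assumptions 1 and 2 hold, after rescaling, for the complement $A$ of each block $B$. Constants may depend on $N$ and $K$, but not on $\delta$. We condition on $S$. We work on the event of Lemma A.1 and on the events $\mathcal G$ of Lemma A.2 for the $N$ matrices $\Lambda_A$. Let $s_A$ and $t_A$ count the entries of $S$ and $T$ in the rows $A$.

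*The first union bound.* Given $(A,T)$, consider all quadruples $(M_A,Y_1,Y_2,D)$ with the following properties: $\|M_A\|_s\le K$; $Y_1,Y_2$ have the ranks and norms above; the first bound in (A.2) holds on the rows $A$; and $D$ is diagonal with $\|D\|_F\le C\sqrt p$. By (F3) and $\delta^{-\eta}=e$, this set contains a $C\delta\sqrt p$-net of size at most $e^{Cp^2}\delta^{-t_A}$.

For each fit, take $D$ to be the diagonal part of $MM^\top-\Lambda\Lambda^\top-Y_2$. A nearest net point, marked with tildes, satisfies
$$\|\Lambda_A\Lambda_A^\top-\widetilde M_A\widetilde M_A^\top+(\widetilde Y_2+\widetilde D)_{AA}\|_F\le C\delta\sqrt p. \tag{A.3}$$
By Lemma A.2, a given net point satisfies (A.3) with probability at most $e^{Cp^2}\delta^{s_A}$. There are $2^{pm}$ sets $T$. A union bound shows that w.h.p. every fit has $t_A\ge s_A-C\eta p^2$ for every $A$. Moreover,
$$\sum_A(t_A-s_A)=(N-1)(|T|-s)\le N\eta p^2 .$$
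Hence $|t_A-s_A|\le C\eta p^2$ and $|T|\ge s-C\eta p^2$. This gives the first claim for small $\delta$.

*The second union bound.* Pad $\widetilde M_A$ with zero rows. For $i\in B$, let $\Pi_i'$ project onto the span of

- the columns of $\widetilde M_A$ indexed by $T^i$,
- the image under $\widetilde M_A$ of the row space of $\widetilde Y_1$,
- the columns of $\widetilde Y_2$ and the coordinate vectors of $B$.

Its rank is at most $|T^i|+2\eta p+|B|$. The first bound in (A.2), and the $A\times B$ block of the second, give
$$\sum_{i\in B}\|\Pi_i'^\perp\Lambda\lambda^i\|^2\le C\delta^2p.$$
Equivalently, $\|Zx_B\|\le C\delta p$, where $Z=\bigoplus_{i\in B}\Pi_i'^\perp\Lambda I_{S^i}$ and $x_B$ lists the $z_{iu}$ with $i\in B$.

For a given net point, $Z$ depends only on $S$ and $\Lambda_A$, because $\Pi_i'^\perp$ annihilates the coordinates in $B$. Suppose $Z$ has $r=\lceil\varepsilon p^2/(3N)\rceil$ singular values above $L'\delta$. Then an $r$-dimensional projection of $x_B$ has norm at most $Cp/L'$. Given $\Lambda_A$, this has probability at most $e^{Cp^2}L'^{-r}$, by (F2) and (F4).

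Multiply by the probability of (A.3), and sum over all net points and all $T$ with $t_A\le s_A+C\eta p^2$. The total is at most $e^{Cp^2}L'^{-r}$. It tends to zero for some $L'$ independent of $\delta$.

*Reversing the two projections.* Let $\Pi=\bigoplus_{i=1}^p\Pi_i$ and $\Pi'=\bigoplus_{i=1}^p\Pi_i'$. Since $\sigma_m(\Lambda)\ge c$, we have shown that $\Pi'^\perp\Pi$ has at most $\varepsilon p^2/3$ singular values above $t=CL'\delta<1$. This number equals $\operatorname{rank}\Pi$ minus the number of singular values of $\Pi'\Pi$ that are at least $\sqrt{1-t^2}$. The same identity holds with $\Pi$ and $\Pi'$ exchanged. For small $\delta$,
$$\operatorname{rank}\Pi'-\operatorname{rank}\Pi\le3\eta p^2+p\lceil p/N\rceil\le2\varepsilon p^2/3 .$$
So $\Pi^\perp\Pi'$ has at most $\varepsilon p^2$ singular values above $t$, and $\tau_{\varepsilon p^2}(\Pi^\perp\Pi')\le tp$. Finally,
$$\|\Pi_i'^\perp MI_{T^i}\|_F\le\|M_A-\widetilde M_A\|_F\le C\delta\sqrt p .$$
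Writing $M=\Pi_i'M+\Pi_i'^\perp M$ bounds the quantity in the second claim by $Ktp+C\delta p$. ∎

**Lemma A.4.** *On the event of Lemma A.1, let $\mu\in\mathbb R^p$ and $a=\Lambda^+\mu$. Let $T$ be a set of at least $(q+q^2)p/2$ rows, and let $u$ minimize $|T\setminus S_u|$. Then*
$$\|\mu-a_u\lambda_u\|^2\le\frac Cp\sum_{i\in T}\|\Pi_i^\perp\mu\|^2 .$$

*Proof.* Since $\sigma_m(\Lambda)\ge c$,
$$\|\Pi_i^\perp\mu\|^2\ge\|\mu-\Lambda a\|^2+c\sum_{v\notin S^i}a_v^2 .$$
Summing over $i\in T$ gives $a_v^2$ the weight $c|T\setminus S_v|$. For $v\neq u$,
$$2|T\setminus S_v|\ge|T\setminus S_u|+|T\setminus S_v|\ge|T|-|S_u\cap S_v|\ge cp .$$
Thus the sum is at least $cp\,(\|\mu-\Lambda a\|^2+\sum_{v\ne u}a_v^2)$, which suffices. ∎

**Lemma A.5.** *There is $c>0$ with the following property. For each $\varepsilon>0$ there is $\beta>0$ such that, w.h.p., for every subspace $U\subset\operatorname{range}\Lambda$ of dimension at most $\beta p$, all but $\varepsilon p$ indices $u$ satisfy*
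$$\|y_{(S_u\cup J)^c}\|\ge c\|y\|\quad\text{for all }y\in U\text{ and }|J|\le cp .$$

*Proof.* Let $y\in\operatorname{range}\Lambda$ be a unit vector, and remove its $\lfloor c_0p\rfloor$ largest coordinates. By Lemma A.1(i), the norm of the remainder is bounded below. Its squared coordinates are at most $1/(c_0p)$. So for some $c_1>0$, at least $3c_1p$ coordinates of $y$ exceed $2c_1/\sqrt p$ in modulus.

Call a vector *spread* if at least $2c_1p$ of its coordinates exceed $c_1/\sqrt p$ in modulus. Every vector within $c\le c_1^{3/2}$ of $y$ is spread. Fix a spread vector $y'$. With probability at least $1-e^{-c_2p}$, at least $(1-q)c_1p$ of its large coordinates lie outside $S_u$. If $c$ is small, this implies $\|y'_{(S_u\cup J)^c}\|\ge2c$ for all $|J|\le cp$.

Suppose the conclusion fails, and choose a unit witness $y_u\in U$ for each of at least $\varepsilon p$ bad indices. Approximate an orthonormal basis of $U$ in spectral norm, and the coefficient vector of each $y_u$ in Euclidean norm. This approximates all the witnesses within $c$ by one of at most $2^me^{C\beta p^2}$ deterministic families of spread vectors. The $S_u$ are independent, so the failure probability is at most $2^me^{C\beta p^2-c_2\varepsilon p^2}+o(1)$. Take $\beta$ small. ∎

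**Lemma A.6.** *There is $c>0$ such that the following holds w.h.p. Let $a\in\mathbb R^m$ have at most $cp$ non-zero entries, and let $a'$ be $a$ with an entry $a_u$ of largest modulus set to zero. Then*
$$\|(\Lambda a)_{T^c}\|\ge c\|a'\|\quad\text{for every set $T$ of at most }(q+c)p\text{ rows}.$$

*Proof.* We may assume $\|a'\|=1$. First fix $a$. Let $\zeta$ and $\zeta'$ be the first coordinates of $\sqrt p\Lambda a$ and $\sqrt p\Lambda a'$. By the Paley–Zygmund inequality, $\mathbb P(|\zeta'|>c_1)\ge c_1$ for some $c_1>0$. Let $t\le c_1$. If $|a_u|\ge\sqrt t$, conditioning on $b_{1u}$ and using the bounded density gives
$$\mathbb P(|\zeta|>t)\ge q(1-C\sqrt t)+(1-q)c_1 .$$
If $|a_u|<\sqrt t$, the Berry–Esseen theorem gives $\mathbb P(|\zeta|>t)\ge1-C\sqrt t$. For a small fixed $t$, both bounds exceed $q+3t$.

By Hoeffding's inequality, except with probability $e^{-2t^2p}$, at least $(q+2t)p$ coordinates of $\Lambda a$ exceed $t/\sqrt p$ in modulus. Then $\|(\Lambda a)_{T^c}\|\ge t^{3/2}$ whenever $|T|\le(q+t)p$.

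For any fixed mesh, the vectors $a$ under consideration with $|a_u|\le p^4$ have a net of size $e^{Cc\log(1/c)p}$. For small $c$, a union bound and $\|\Lambda\|_s\le C$ prove the claim for these vectors. If $|a_u|>p^4$, Lemma A.1(iv) shows that reducing $|a_u|$ to $p^4$ increases none of the $|(\Lambda a)_i|$. ∎

The last lemma is deterministic.

**Lemma A.7.** *Let $\nu$ be a probability measure with a log-concave density on a compact convex set $\Omega\subset\mathbb R^k$. Let $\ell$ be twice continuously differentiable, with $\|\nabla^2\ell\|_s\le C_1n$ on $\Omega$. For a Borel set $\mathcal A\subset\Omega$, define*
$$\widetilde\ell(w')=\sup_{w\in\mathcal A}\big\{\ell(w)+\langle\nabla\ell(w),w'-w\rangle+c_1n\|w'-w\|^2\big\}.$$
*Let $\pi\propto e^{-\ell}\nu$ and $\widetilde\pi\propto e^{-\widetilde\ell}\nu$ be probability measures. If $\widetilde\ell=\ell$ on $\mathcal A$ and $\pi(\mathcal A)\ge1/2$, then*
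$$\widetilde\pi(\mathcal A^c)\le C_2\,\pi(\mathcal A^c),$$
*where $C_2$ depends only on $c_1$ and $C_1$.*

*Proof.* The function $\widetilde\ell-c_1n\|\cdot\|^2$ is a supremum of affine functions. Hence $\widetilde\pi$ has a log-concave density with respect to $\mathcal N(0,I/(2c_1n))$. Such a measure is the image of that Gaussian law under a contraction (Caffarelli, 2000). It therefore satisfies the Gaussian isoperimetric inequality (Bakry and Ledoux, 1996). With $\mathcal A^+$ the $n^{-1/2}$-neighborhood of $\mathcal A$ in $\Omega$ and $\Phi$ the normal distribution function, this reads
$$\widetilde\pi(\mathcal A^+)\ge\Phi\big(\Phi^{-1}(\widetilde\pi(\mathcal A))+\sqrt{2c_1}\big).$$
In particular, $\widetilde\pi(\mathcal A^+\setminus\mathcal A)\ge c\,\widetilde\pi(\mathcal A)\widetilde\pi(\mathcal A^c)$. By Taylor's formula, $\widetilde\ell\ge\ell-C_1$ on $\mathcal A^+$. Therefore
$$c\,\widetilde\pi(\mathcal A^c)\le\frac{\widetilde\pi(\mathcal A^+\setminus\mathcal A)}{\widetilde\pi(\mathcal A)}\le e^{C_1}\frac{\pi(\mathcal A^c)}{\pi(\mathcal A)} .\qquad∎$$

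## Appendix B Proofs

### B.1 Proof of Theorem 3.1

Enlarging $K$, we may assume $K\ge\|\Lambda\|_s+1$ w.h.p. Since $\|MM^\top-\Lambda\Lambda^\top\|_F\le2K\,d(M,\Lambda)$, it suffices to prove
$$d(M,\Lambda)\le C\|\operatorname{off}(MM^\top-\Lambda\Lambda^\top)\|_F .$$

Suppose that this does not hold w.h.p. for any choice $(\kappa,C)=(1/j,j)$. With their parameters restricted to rational values, Lemmas A.1–A.6 give a countable list of events that hold w.h.p. For each $j$, choose $p_j>p_{j-1}$ and a realization that lies in the first $j$ events and violates the inequality. We obtain a deterministic sequence along which each event of the list eventually holds, and
$$M\in\Theta(K,o(1)),\qquad\rho:=d(M,\Lambda)>0,\qquad\|\operatorname{off}(MM^\top-\Lambda\Lambda^\top)\|_F=o(\rho). \tag{B.1}$$
Note that $\rho=O(\sqrt p)$. Permute and sign the columns of $M$ so that $\Delta=M-\Lambda$ has norm $\rho$. Let $T$ be the support of $M$. Matrix remainders below are measured in Frobenius norm.

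***Step 1: $\rho=o(\sqrt p)$.*** For each fixed $\delta$, $(M,T)$ is eventually a $\delta$-fit with $Y_1=Y_2=0$. Lemma A.3 gives $|T|\ge s-o(p^2)$. It also bounds $\sum_i\|\Pi_i^\perp MI_{T^i}\|_F^2$ by $(K^2\varepsilon+L^2\delta^2)p^2$. Letting $\delta\to0$ and then $\varepsilon\to0$ shows that this sum is $o(p^2)$.

Every column of $T$ has at most $(q+o(1))p$ entries. So all but $o(p)$ columns have at least $(q+q^2)p/2$. Applying Lemma A.4 to these columns yields
$$M=\Lambda G+o(\sqrt p),$$
where $G$ keeps at most one entry from each column of $\Lambda^+M$. The matrix $GG^\top$ is diagonal with bounded entries. By (B.1) and Lemma A.1(iii), $\|GG^\top-I\|_F^2=o(p)$.

All but $o(p)$ rows of $G$ are therefore non-zero. As $G$ has at most $m$ non-zero entries, all but $o(p)$ rows have exactly one. Hence $G$ is within $o(\sqrt p)$ of a signed permutation, and $\rho=o(\sqrt p)$.

Since $\|\Lambda_{S\setminus T}\|_F\le\rho$, Lemma A.1(iv) gives $|S\setminus T|=o(p^2)$. It follows that $|T\setminus S|=o(p^2)$.

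***Step 2: $\Delta$ is within $o(\rho)$ of a matrix of rank $o(p)$.*** At most $\rho\sqrt p=o(p)$ singular values of $\Delta$ exceed $(\rho^2/p)^{1/4}=o(1)$. Split $\Delta\Delta^\top$ accordingly. As $MM^\top-\Lambda\Lambda^\top=\mathcal L\Delta+\Delta\Delta^\top$, (B.1) gives
$$\mathcal L\Delta=D+Y+o(\rho),\qquad\operatorname{rank}Y=o(p),\quad\|Y\|_F\le C\rho, \tag{B.2}$$
where $D$ is the diagonal part of $MM^\top-\Lambda\Lambda^\top$.

Fix $0<\varepsilon<\beta<\alpha$. Let $L$ be given by Lemma A.3, and put $\omega=2/\log(\beta/\varepsilon)$. Take $t>0$ small and $\delta=t^{3/2}$. Relation (B.2) is homogeneous in $(\Delta,D,Y,\rho)$. For this step only, we rescale so that $\rho=t\sqrt p$.

Write $\Delta_{(k)}$ for $\Delta$ with its $k$ leading singular components removed, and let $k_0=\lfloor\eta p/4\rfloor$. For small $t$,
$$\|\Delta_{(k_0)}\|_s\le2t/\sqrt\eta\le1,\qquad\|\Delta_{(k_0)}\Delta_{(k_0)}^\top\|_F\le2t^2\sqrt{p/\eta}\le\delta\sqrt p/2 .$$
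So $(\Lambda+\Delta_{(k_0)},S\cup T)$ is eventually a $\delta$-fit, with $Y_1=\Delta_{(k_0)}-\Delta$ and $Y_2=Y+\mathcal LY_1$. Since $\Pi_i^\perp\Lambda I_{S^i}=0$, Lemma A.3 gives
$$\tau_{\varepsilon p^2}\Big(\bigoplus_i\Pi_i^\perp\Delta_{(k_0)}I_{S^i}\Big)\le L\delta p .$$

The squares of $\sigma_k=\sigma_k(\Delta)$ sum to $\rho^2$. Comparison with the harmonic series gives some $k\in[\varepsilon p,\beta p]$ with $k\sigma_k^2\le\omega\rho^2$. For small $t$ we have $k_0\le k$ and $L^2t\le\omega$. Replacing $\Delta_{(k_0)}$ by $\Delta_{(k)}$ changes the direct sum by a matrix of rank at most $kp$, and the new direct sum has spectral norm at most $\sigma_k$. Hence
$$\sum_i\|\Pi_i^\perp\Delta_{(k)}I_{S^i}\|_F^2\le2kp\,\sigma_k^2+L^2\delta^2p^2\le3\omega p\rho^2 .$$

Apply Lemma A.4 to column $u$ of $\Delta_{(k)}$, with the set $S_u$. We obtain a diagonal $E$ such that
$$\|\Delta_{(k)}-\Lambda E\|_F^2\le C\omega\rho^2,\qquad\|E\|_s\le C\sigma_k .$$
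By (B.2), $2\Lambda E\Lambda^\top=\mathcal L(\Lambda E)$ is within $C\sqrt\omega\rho$ of $D$ plus a matrix of rank at most $3k$. Its block $A_0\times B_0$ avoids the diagonal. Lemma A.1(iii) therefore gives
$$\|E\|_F^2\le C\omega\rho^2+Ck\sigma_k^2\le C\omega\rho^2 .$$
Thus $\tau_{\beta p}(\Delta)\le C\sqrt\omega\rho$ eventually, with $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$ shows that $\tau_{\beta p}(\Delta)=o(\rho)$ for each fixed $\beta$. This proves the claim.

***Step 3: $M=\Lambda R+o(\rho)$ for an orthogonal $R$.*** By Step 2 and (B.2), $D$ is within $o(\rho)$ of a matrix of rank $o(p)$. So it is within $o(\rho)$ of a diagonal matrix $D_1$ with $o(p)$ non-zero entries. Let $\Pi_\Lambda$ and $\Pi_M$ project onto the column spaces of $\Lambda$ and $M$. Since $\Pi_\Lambda^\perp(MM^\top-\Lambda\Lambda^\top)\Pi_M^\perp=0$, we have
$$\Pi_\Lambda^\perp D_1\Pi_M^\perp=o(\rho).$$

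Suppose $v$ has at most $c_0p$ non-zero entries, and write $\Pi_\Lambda^\perp v=v-\Lambda a$. Restricting to the zeros of $v$, Lemma A.1(i) gives $\|a\|\le C\|\Pi_\Lambda^\perp v\|$. Hence $\|v\|\le C\|\Pi_\Lambda^\perp v\|$. This applies to each column of $D_1\Pi_M^\perp$, so $D_1\Pi_M^\perp=o(\rho)$. With $\mu^i$ the $i$-th row of $M$,
$$(\Pi_M^\perp)_{ii}=\big(1+\mu^{i\top}(M_{-i}^\top M_{-i})^{-1}\mu^i\big)^{-1}\ge(1+K^4)^{-1}.$$
Therefore $D_1=o(\rho)$, and $MM^\top-\Lambda\Lambda^\top=o(\rho)$. The claim follows from Lemma 5.4 of Tu et al. (2016), which states that
$$\min_{R^\top R=I}\|M-\Lambda R\|_F^2\le\frac{\|MM^\top-\Lambda\Lambda^\top\|_F^2}{2(\sqrt2-1)\,\sigma_m(\Lambda)^2}.$$

***Step 4: $R$ is within $o(\rho)$ of a signed permutation.*** Put $\Gamma=R-I$, so that $\Delta=\Lambda\Gamma+o(\rho)$. By Step 2, some subspace $U\subset\operatorname{range}\Lambda$ of dimension $o(p)$ satisfies $\Pi_U^\perp\Delta=o(\rho)$. Let $J$ consist of the exceptional indices of Lemma A.5 and those with $|T_u\setminus S_u|>cp$. Then $|J|=o(p)$.

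The column $\Delta_u$ vanishes outside $S_u\cup T_u$. For $u\notin J$, Lemma A.5 therefore gives $c\|\Pi_U\Delta_u\|\le\|\Pi_U^\perp\Delta_u\|$. It follows that $\Gamma I_{J^c}=o(\rho)$. Since $R$ is orthogonal, $\Gamma\Gamma^\top=\Gamma^\top\Gamma$, so each row of $\Gamma$ has the same norm as the corresponding column. Thus also $I_{J^c}\Gamma=o(\rho)$.

Let $r_j$ and $\mu_j$ be the columns of $R$ and $M$. Let $h_j$ be the distance from $r_j$ to the nearest signed coordinate vector. For $j\notin J$, $h_j\le\|\Gamma e_j\|$. For $j\in J$, apply Lemma A.6 to $a=I_Jr_j$ and the set $T_j$. As $r_j$ is a unit vector and $\mu_j$ vanishes outside $T_j$,
$$h_j\le\sqrt2\,\big(\|r_j-a\|+\|a'\|\big)\le C\big(\|I_{J^c}\Gamma e_j\|+\|\mu_j-\Lambda r_j\|\big).$$
Hence $\sum_jh_j^2=o(\rho^2)$.

By orthogonality, the columns with $h_j<1/2$ are close to distinct coordinate axes. Completing this assignment gives a signed permutation $P$ with $\|R-P\|_F^2\le16\sum_jh_j^2$. Then $d(M,\Lambda)=o(\rho)$, which contradicts the definition of $\rho$. ∎

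### B.2 Proof of Theorem 3.3

Let
$$\ell(\theta)=\tfrac n2\big\{\operatorname{tr}(\widehat S\,\Sigma(\theta)^{-1})+\log\det\Sigma(\theta)\big\}.$$
Each sign pattern $\chi\in\{-1,0,1\}^{p\times m}$ determines a box $\Omega_\chi$ of parameter values. Given $\chi$, the prior is a log-concave product measure $\nu_\chi$ on this box. Let $\chi^*=\operatorname{sgn}(\Lambda^*)$ and $\pi\propto e^{-\ell}\nu_{\chi^*}$. Given the data and $\chi^*$, the true parameter $\theta^*$ has law $\pi$.

***Smoothness.*** On the convex hull of the support of the prior, $\|\Sigma^{-1/2}\|_s\le C$ and $\|\Sigma^{-1/2}\Lambda\|_s\le1$. Along a line with direction $\dot\theta$, we thus have $\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F\le C\|\dot\theta\|$, while $\ddot\Sigma=2\dot\Lambda\dot\Lambda^\top$. Differentiating twice gives, for every symmetric $W$,
$$\|\nabla^2_\theta\operatorname{tr}(W\Sigma^{-1})\|_s\le C\|W\|_s,\qquad\|\nabla^2_\theta\log\det\Sigma\|_s\le C. \tag{B.3}$$

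***The typical set.*** Take $K$ large and $\kappa$ from Theorem 3.1. Let $\mathcal K=\{\theta:\Lambda\in\Theta(K,\kappa)\}$. The posterior mass of $\mathcal K^c$ is $o_p(1)$, because its expectation is the prior mass.

Let $\mathcal A$ be the set of $\theta\in\mathcal K$ for which the conclusion of Theorem 3.1 holds with $\theta$ in place of $\theta^*$, and
$$\|\widehat S-\Sigma(\theta)\|_s\le C\sqrt{p/n},\qquad\|\nabla_\Lambda\ell(\theta)\|_{\max}\le C\sqrt{n\log p}. \tag{B.4}$$
At $\theta^*$, the first bound is the standard one for a Gaussian sample covariance. For the second, $\nabla_\Lambda\ell=n\Sigma^{-1}(\Sigma-\widehat S)\Sigma^{-1}\Lambda$. Each entry is a sum of $n$ independent centered variables with bounded sub-exponential norm, so Bernstein's inequality applies. Thus $\theta^*\in\mathcal A$ w.h.p., and consequently $\pi(\mathcal A^c)=o_p(1)$.

We now fix the data and $\chi^*$ such that $\pi(\mathcal A^c)=o(1)$ and Lemma A.1(ii) holds. As $\mathcal A$ is not empty, $\|\widehat S\|_s\le C$. By (B.3), $\|\nabla^2\ell\|_s\le C_1n$.

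***The tangent inequality.*** Write $h$ for the Hamming distance. Call $\chi$ *aligned* if $h(\chi,\chi^*)\le h(\chi,\chi^*P)$ for every signed permutation $P$. Every orbit of patterns under signed column permutations has an aligned member.

Let $\chi$ be aligned, $\theta\in\Omega_{\chi^*}\cap\mathcal A$ and $\theta'\in\Omega_\chi\cap\mathcal K$. If $P$ differs from the identity in $k$ columns, Lemma A.1(ii) gives
$$ckp\le h(\chi^*,\chi^*P)\le2h(\chi,\chi^*P)\le2p\,\underline z^{-2}\|\Lambda'-\Lambda P\|_F^2 .$$
Also $\|\Lambda-\Lambda P\|_F^2\le Ck$. Hence $\|\Lambda'-\Lambda\|_F\le C\,d(\Lambda',\Lambda)$. By (3.1), $\|\theta'-\theta\|\le C\|\Sigma'-\Sigma\|_F$, where $\Sigma=\Sigma(\theta)$ and $\Sigma'=\Sigma(\theta')$. Now write
$$\tfrac2n\ell(\theta')=\big\{\operatorname{tr}(\Sigma\Sigma'^{-1})+\log\det\Sigma'\big\}+\operatorname{tr}\big((\widehat S-\Sigma)\Sigma'^{-1}\big).$$
The term in braces is minimized at $\theta'=\theta$. It exceeds its minimum by at least $c\|\Sigma'-\Sigma\|_F^2$, since both spectra lie in a fixed compact subset of $(0,\infty)$. By (B.3) and (B.4), the Hessian of the last term has norm $o(1)$. Therefore, for some $c_1>0$,
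$$\ell(\theta')\ge\ell(\theta)+\langle\nabla\ell(\theta),\theta'-\theta\rangle+c_1n\|\theta'-\theta\|^2 . \tag{B.5}$$

***Sparsity property.*** Let $\chi$ be aligned and differ from $\chi^*$ in $j\ge1$ entries. Write $\theta=(x,w)$, where $x$ collects these entries and $w$ the remaining free coordinates. The law $\nu$ of $w$ is the same under $\nu_\chi$ and $\nu_{\chi^*}$.

Choose $x_0$ with $\pi(\mathcal A^c\mid x=x_0)\le\pi(\mathcal A^c)$, and put
$$\mathcal A_0=\{w:(x_0,w)\in\mathcal A\cap\Omega_{\chi^*}\},\qquad Z_0=\int_{\mathcal A_0}e^{-\ell(x_0,w)}\,\nu(dw).$$
Construct $\widetilde\ell$ from $\ell(x_0,\cdot)$ and $\mathcal A_0$ as in Lemma A.7. Inequality (B.5), for the pattern $\chi^*$, shows that $\widetilde\ell=\ell(x_0,\cdot)$ on $\mathcal A_0$. Lemma A.7 then gives
$$\int e^{-\widetilde\ell}\,d\nu\le2Z_0$$
for large $p$, uniformly in $\chi$.

Let $(x,w')\in\Omega_\chi\cap\mathcal K$. Each coordinate of $x-x_0$ has modulus at least $\underline z/\sqrt p$. If $n\ge Cp\log p$ with $C$ large, the gradient bound in (B.4) is at most $c_1n\underline z/(2\sqrt p)$. Apply (B.5) with $\theta=(x_0,w)$, $w\in\mathcal A_0$. The terms involving $x-x_0$ add up to at least $2c_2nj/p$, where $c_2=c_1\underline z^2/4$. Taking the supremum over $w\in\mathcal A_0$ gives
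$$\ell(x,w')\ge\widetilde\ell(w')+2c_2nj/p .$$
Hence
$$\int_{\mathcal K}e^{-\ell}\,d\nu_\chi\le2e^{-2c_2nj/p}Z_0 . \tag{B.6}$$

For a bound in the other direction, let $w\in\mathcal A_0$ and $(x,w)\in\Omega_{\chi^*}$ with $\|x-x_0\|_{\max}\le t/\sqrt p$. For a small fixed $t$, the gradient and Hessian bounds give $\ell(x,w)\le\ell(x_0,w)+c_2nj/p$. Under $\nu_{\chi^*}$, these values of $x$ have probability at least $c^j$. Thus
$$\int e^{-\ell}\,d\nu_{\chi^*}\ge c^je^{-c_2nj/p}Z_0 . \tag{B.7}$$

The prior probabilities of $\chi$ and $\chi^*$ have ratio at most $C^j$. There are at most $(2pm)^j$ patterns at distance $j$ from $\chi^*$. The posterior and $\mathcal K$ are invariant under signed permutations, and the orbit of $\chi^*$ has the maximal size $2^mm!$. By (B.6) and (B.7), the posterior mass of the parameters in $\mathcal K$ whose pattern is outside that orbit is at most
$$\sum_{j\ge1}\big(Cp^2e^{-c_2n/p}\big)^j .$$
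This tends to zero when $n\ge Cp\log p$ with $C$ large. So w.h.p. $\operatorname{sgn}(\widehat\Lambda P)=\chi^*$ for a unique $P$.

***Rates of convergence.*** Apply Lemma A.7 on all of $\Omega_{\chi^*}$, with the set $\mathcal A\cap\Omega_{\chi^*}$. The measures $\pi$ and $\widetilde\pi$ both give this set mass $1-o(1)$, and they have the same conditional law on it. Their total variation distance therefore tends to zero.

By the contraction property recalled in the proof of Lemma A.7, every linear functional of norm one is sub-Gaussian around its mean under $\widetilde\pi$, with variance proxy $C/n$. Take a union bound over the coordinates, and another over $1/4$-nets of the unit spheres of $\mathbb R^p$ and $\mathbb R^m$. They show that w.h.p. two independent draws from $\widetilde\pi$ differ by at most $C\sqrt{\log p/n}$ in every coordinate, and their loading matrices differ by at most $C\sqrt{p/n}$ in spectral norm. The same then holds for $\pi$.

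Given the data, $\chi^*$ and the event of sign recovery, $(\widehat\Lambda P,\widehat\Psi)$ and $\theta^*$ are independent draws from $\pi$. This completes the proof. ∎

### B.3 Proof of Theorem 3.4

***Part (i).*** Choose a non-zero entry of $\Lambda^*$ uniformly at random. Reveal its value, the matrix $\Psi^*$, and the matrix obtained from $\Lambda^*$ by setting that entry to zero. By exchangeability of the entries, the hidden position is uniform over the zeros of the revealed matrix.

By Lemma A.1, w.h.p. there are at least $cp^2$ such positions, and they yield supports that are distinct up to column order. Any two of the resulting covariances differ by at most $C/\sqrt p$ in Frobenius norm. The Kullback–Leibler divergence between the corresponding laws of the sample is thus at most $Cn/p$. By Fano's inequality, the success probability is at most
$$\frac{Cn/p+\log2}{\log(cp^2)}+o(1),$$
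which proves (i).

***Part (ii).*** Condition on $S$ and $\Psi^*$, and put $\delta^2=p/n$. Partition the matrices supported on $S$ with $\|\Lambda\|_s\le C$ into cells on which $\Lambda\Lambda^\top$ varies by at most $\delta\sqrt p$ in Frobenius norm. We may use a net for $\Lambda$, which has $s$ free entries. We may also use a net for a lower trapezoidal factor of $\Lambda\Lambda^\top$, which has $s_{\max}$. So $e^{Cp^2}\delta^{-\min(s,s_{\max})}$ cells suffice.

Fix a reference matrix in each cell. The log-likelihood ratio of any matrix in the cell against the reference has mean and variance at most $Cn\delta^2p=Cp^2$. By Chebyshev's inequality, every event $\mathcal E$ determined by the sample satisfies
$$\mathbb P_\Lambda(\mathcal E)\le e^{Cp^2}\,\mathbb P_{\mathrm{ref}}(\mathcal E)+O(p^{-2}).$$
For any fixed $M$, (F4) and the bounded density show that the prior probability of $d(M,\Lambda)\le\varepsilon\sqrt p$ is at most $2^mm!\,e^{Cp^2}\varepsilon^s$. Integrating over $\Lambda$ and summing over the cells gives
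$$\mathbb P\big(d(\widetilde\Lambda,\Lambda^*)\le\varepsilon\sqrt p,\ \|\Lambda^*\|_s\le C\ \big|\ S,\Psi^*\big)\le e^{Cp^2}\delta^{-\min(s,s_{\max})}\varepsilon^s+o(1).$$
For the stated values of $\beta$, w.h.p. $\min(s,s_{\max})\le\beta s$ and $s\ge cp^2$. The bound therefore tends to zero for $\varepsilon=c\,\delta^\beta$ with $c$ small. ∎
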